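# Penalized least squares, weight profiles and minimax risk for neural nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a penalty for single hidden layer neural nets that charges each unit according to the size of its outer weight. The risk of the resulting estimator is at most the best sum of squared approximation error and penalty relative to the sample size, with constant one on both terms and no remainder. For step activations in any fixed dimension $d\ge2$, the penalty has the order of the minimax risk for every profile of outer weights whose sum lies between the noise level $\sqrt{d/n}$ and a constant. This determines the minimax rate, logarithms included, under joint constraints on width and weights. The upper bounds hold for every class $\Phi$ of units with polynomial empirical covering numbers, and the target need not lie in its convex hull.

## 1. Introduction

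Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$ with $|Y|\le B_0$. Write $f^*(x)=E[Y|X=x]$, and let $\|\cdot\|$ be the $\mathcal L_2(P_X)$ norm. Consider models $\mathcal F_m$, $m\in\mathcal M$, inside a convex class $\mathcal C$ of functions bounded by $B$, and put $\bar B=2(B_0+B)$. Penalized least squares chooses $\hat m$ and $\hat f\in\mathcal F_{\hat m}$ to minimize $\sum_i(Y_i-f(X_i))^2+\mathrm{pen}(m)$. In a bound

$$E\|\hat f-f^*\|^2\le C_0\inf_m\inf_{f\in\mathcal F_m}\Big\{\|f-f^*\|^2+\frac{\mathrm{pen}(m)}n\Big\},\tag{1}$$

both $C_0$ and the penalty should be as small as possible.

A constant $C_0>1$ is costly when the target is far from the models. Cheang and Barron [4], extending Lee *et al* [12], therefore compare $\hat f$ with the projection $f_{\mathcal C}$ of $f^*$ on the closure of $\mathcal C$. Their main bound is

$$E\|\hat f-f^*\|^2-\|f_{\mathcal C}-f^*\|^2\le4R_n+\frac{4\bar B^2}n,\qquad R_n=\inf_m\Big\{a_m^2+\frac{\mathrm{pen}(m)}n\Big\}.\tag{2}$$

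Here $a_m^2$ is the expected gap in average squared error between the fit in $\mathcal F_m$ and the best fit in $\mathcal C$. For nets of $m$ step units on $\mathbb R^d$, their penalty has order $md\log n$ and their rate is $\sqrt{d\log n/n}$.

Later work treats greedy algorithms and $l_1$ penalties [2, 9, 15]. For the whole convex hull in fixed dimension, entropy bounds [14, 19] and localization [11] give a better exponent. See also [17] for ramp units and [10] for lower bounds. For a finite list of units, the optimal rates under sparsity and $l_q$ constraints are in Rigollet and Tsybakov [18] and Wang *et al* [20]. Constant one on the approximation error is available for aggregation procedures [1, 8, 13, 18], whereas the bound for penalized selection in [18] has constant $1+\epsilon$.

We index the models by vectors $w=(w_1,\ldots,w_m)$ of bounds on the individual outer weights, and set

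$$\Psi(w)=\min_{k\ge1}\Big\{k+\sum_j\log\big(1+\kappa w_jk^{-1/(2d)}\big)\Big\},\qquad\kappa=\frac1{\bar B}\sqrt{\frac nd},\tag{3}$$

where $k$ is real. Theorem 2 shows that the penalty $K\bar B^2d\,\Psi(w)$, with $K$ an absolute constant, gives

$$E\|\hat f-f^*\|^2\le\inf_w\inf_{f\in\mathcal F_w}\Big\{\|f-f^*\|^2+\frac{K\bar B^2d\,\Psi(w)}n\Big\}.\tag{4}$$

Theorem 3 shows that no estimator, even one that knows $w$, improves the last term by more than a factor depending on $d$. For example, with $m$ units and bounded total weight, the correct penalty has order $md\log(em_*/m)$ up to a critical width $m_*\asymp(n/d)^{d/(2d+1)}$. Beyond that width it stops growing.

The constant in (4) comes from Theorem 1. For subadditive penalties, that theorem gives $C_0=1$ in (1) and replaces the right side of (2) by $R_n$. Its proof compares the estimator with mixtures of itself and an independent copy.

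Section 2 contains the empirical process bounds and section 3 the general risk bound. Neural nets are treated in sections 4 and 5. Suprema and estimators are assumed measurable, and $C$ denotes absolute constants.

## 2. Some Empirical Process Bounds

Write
$$S(f)=\sum_{i=1}^n(Y_i-f(X_i))^2,\qquad L(f)=E(Y-f(X))^2,\qquad |h|_X^2=\sum_{i=1}^nh(X_i)^2,$$
so that $L(f)=L(f^*)+\|f-f^*\|^2$. For a data-dependent pair $(\tilde m,\tilde f)$ with $\tilde f\in\mathcal F_{\tilde m}$, define the *optimism*
$$\mathrm{opt}(\tilde f)=E[nL(\tilde f)-S(\tilde f)].$$
Call a nonnegative penalty *$\rho$-admissible* if

$$\mathrm{opt}(\tilde f)\le sE|\tilde f-f_0|_X^2+\frac{\rho^2}{4s}E\,\mathrm{pen}(\tilde m)\tag{5}$$

for every such pair, every nonrandom $f_0$ bounded by $B$, and every $0<s\le1/2$. This is an offset condition of the kind used by Liang *et al* [13].

In the proofs below, $h=f-f_0$ and $g=(Y-f(X))^2-(Y-f_0(X))^2$. A subscript $i$ means evaluation at $(X_i,Y_i)$. We first verify (5) from covering numbers, using a long second sample as in Devroye [5].

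**Lemma 1.** Let $\mathcal M$ be countable and $N>n$. Let $\mathcal N_m$ be the covering number of $\mathcal F_m$ at radius $\delta_m$ in the empirical $l_2$ norm of $N$ independent inputs. Suppose
$$\sum_mE\mathcal N_m\exp(2N\delta_m/\bar B-\Lambda_m)\le1.$$
Then every penalty with $\mathrm{pen}(m)\ge K\bar B^2\Lambda_m$ is $\rho$-admissible with $\rho=\sqrt{2/K}\,N/(N-n)$.

**Proof.** Put $\lambda=2s/\bar B^2$ and $u=|h|/\bar B$. Since $|f+f_0|+|f-f_0|\le2B$, we have $|g|\le|h|(\bar B-|h|)$. Thus $x=\lambda g$ satisfies $|x|\le2su(1-u)\le u$, and

$$-\log(1-x)-x\le\frac{x^2}{2(1-|x|)}\le2s^2u^2=\lambda sh^2.\tag{6}$$

Condition on $N$ observations. Let $I$ be a uniform $n$-subset of their indices, and set
$$Q_I(f)=\frac nN\sum_{i\le N}g_i-\sum_{i\in I}(g_i+sh_i^2).$$
By (6) and Maclaurin's inequality for symmetric means,
$$E_I\,e^{-\lambda\sum_I(g_i+sh_i^2)}\le E_I\prod_{i\in I}(1-\lambda g_i)\le\Big(1-\frac\lambda N\sum_{i\le N}g_i\Big)^n.$$
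Hence $E_Ie^{\lambda Q_I}\le1$ for any vector of function values in $[-B,B]^N$. The centres of the covers may be taken in this cube.

The function $Q_I$ is $2\bar B$-Lipschitz in each value. Moving to a centre therefore changes $\lambda Q_I$ by at most $2N\delta_m/\bar B$. Summing over the covers gives
$$E\exp\sup_{m,\,f\in\mathcal F_m}\{\lambda Q_I(f)-\Lambda_m\}\le1.$$
By exchangeability we may take $I=\{1,\ldots,n\}$. With $\theta=1-n/N$, Jensen's inequality then yields
$$\theta\,\mathrm{opt}(\tilde f)-sE|\tilde f-f_0|_X^2=EQ_I(\tilde f)\le\frac{\bar B^2}{2s}E\Lambda_{\tilde m}.$$
Replace $s$ by $\theta s$ and divide by $\theta$. ∎

For nets we need a finer count. Let $d$ be a positive integer. Say that a class $\Phi$ has *dimension $d$ with constant $A\ge1$* if, for every integer $k\ge1$ and in every empirical $l_2$ norm, it is covered by $k$ balls of radius $Ak^{-1/(2d)}$. We identify functions with their vectors of values at $X_1,\ldots,X_n$. Let $\xi$ be standard normal in $\mathbb R^n$.

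**Lemma 2.** Fix the inputs, and let $\Phi$ be finite, of dimension $d$ with constant $A$. For every integer $k\ge1$ there is a partition $\mathcal P_k$ of $\Phi$ into at most $2k$ cells. Each cell $T$ has a centre $\pi_T$ such that, for every orthogonal projection $\Pi$,

$$E\max_{\phi\in T}|\langle\xi,\Pi(\phi-\pi_T)\rangle|\le CA\sqrt{nd}\,k^{-1/(2d)}.\tag{7}$$

**Proof.** Put $r=2Ak^{-1/(2d)}$. For $i\ge0$ choose an $r2^{-i}$-net $\Phi_i\subset\Phi$ with at most $k4^{id}$ points, stopping when $\Phi_i=\Phi$. Join each point of $\Phi_i$ to a nearest point of $\Phi_{i-1}$, and list the last level in depth-first order.

For each $i$, the list consists of at most $k4^{id}$ runs with a common ancestor at level $i$. Cut the list after every $2^i4^{id}$-th such run. The cuts from all levels, which include one at the end of the list, number at most $\sum_ik2^{-i}\le2k$.

Each resulting cell has a single ancestor $\pi_T$ at level $0$ and at most $8^{id}$ ancestors at level $i$. Chaining bounds the left side of (7) by
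$$\sum_{i\ge1}\sqrt n\,r2^{1-i}\sqrt{2\log(2\cdot8^{id})}\le Cr\sqrt{nd}.\qquad∎$$

For a finite vector $w$ with positive entries, define

$$\mathcal F_w=\mathcal C\cap\Big\{\sum_j\lambda_j\phi_j:\ \phi_j\in\Phi,\ |\lambda_j|\le w_j\Big\}.\tag{8}$$

**Lemma 3.** If $\Phi$ has dimension $d$ with constant $A$, the penalty $K\bar B^2d\,\Psi(w)$ is $\rho$-admissible for the models (8), with $\rho^2=CA^2/K$.

**Proof.** *Symmetrization.* Put $\Gamma(w)=C_1A^2\bar B^2d\,\Psi(w)/s$, where $C_1$ is a large absolute constant. It suffices to show that
$$E\sup_{w,\,f\in\mathcal F_w}\Big\{\sum_i(g_i'-g_i)-s|h|_X^2-\Gamma(w)\Big\}\le0,$$
where primes refer to an independent sample. With $\tilde g=g+sh^2/2$, the expression in braces equals
$$\sum_i(\tilde g_i'-\tilde g_i)-\frac s2\sum_i(h_i^2+h_i'^2)-\Gamma(w).$$
Insert random signs $\epsilon_i$ and separate the two samples. The expectation is then at most
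$$E\sup\Big\{2\sum_i\epsilon_i\tilde g_i-s|h|_X^2-\Gamma(w)\Big\}.$$

Each $\tilde g_i$ is a $\frac32\bar B$-Lipschitz function of $h_i$. The contraction inequality remains valid with an arbitrary additive term inside the supremum [16, Lemma 5], so we may replace $\tilde g_i$ by $\frac32\bar Bh_i$. By Jensen's inequality we may then replace $\epsilon_i$ by $\sqrt{\pi/2}\,\xi_i$. It remains to prove, for fixed inputs, that

$$E\sup\big\{3\sqrt{\pi/2}\,\bar B\langle\xi,h\rangle-s|h|_X^2-\Gamma(w)\big\}\le0.\tag{9}$$

We now drop the constraint $f\in\mathcal C$. By separability of $\mathbb R^n$ and monotone convergence, we may also take $\Phi$ finite.

*Types.* Given an integer $k\ge1$, a *slot* is a pair $\sigma=(l,T)$ with level $l\in\{0,1,\ldots\}$ and cell $T\in\mathcal P_{k4^{ld}}$. A *type* $\tau$ consists of $k$ and integers $t_\sigma\ge0$, finitely many of them nonzero. Its cost is
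$$|\tau|=k+\sum_\sigma t_\sigma(l_\sigma+1).$$
A net $\sum\lambda_j\phi_j$ has type $\tau$ if its units can be assigned to slots whose cells contain them, with total absolute weight at most $t_\sigma2^{l_\sigma}k^{1/(2d)}/\kappa$ in each slot $\sigma$.

Every $f\in\mathcal F_w$ has a type with $|\tau|\le6\Psi(w)$. To see this, round the minimizer in (3) up to an integer $k$, and put $x_j=\kappa w_jk^{-1/(2d)}$.

- If $x_j>1$, assign the unit to its cell at level $\lceil\log_2x_j\rceil$ and add one to that $t_\sigma$.
- Assign the other units to their cells at level $0$. There let $t_\sigma$ be the sum of the assigned $x_j$, rounded up.

The cost is at most
$$3k+\sum_{x_j\le1}x_j+\sum_{x_j>1}(\log_2x_j+2)\le3k+5\sum_j\log(1+x_j)\le6\Psi(w).$$

There are at most $2k4^{ld}$ slots at level $l$, so $\sum_\sigma e^{-3d(l_\sigma+1)}\le k/8$. Therefore

$$\sum_\tau e^{-3d|\tau|}=\sum_ke^{-3dk}\prod_\sigma\big(1-e^{-3d(l_\sigma+1)}\big)^{-1}\le\sum_ke^{-3k+k/4}\le\frac12.\tag{10}$$

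*A single type.* Let
$$U_\tau=\sup_{f\text{ of type }\tau}\frac{|\langle\xi,h\rangle|}{|h|_X+\bar B\sqrt{d|\tau|}}.$$
The span $V$ of $f_0$ and the centres of the slots with $t_\sigma>0$ has dimension at most $|\tau|$. Let $\Pi$ project onto $V^\perp$. Then $\Pi h=\sum_j\lambda_j\Pi(\phi_j-\pi_{T_j})$, where $T_j$ is the cell assigned to unit $j$. By (7),
$$E\sup|\langle\xi,\Pi h\rangle|\le\sum_\sigma\frac{t_\sigma2^{l_\sigma}k^{1/(2d)}}\kappa\cdot CA\sqrt{nd}\,k^{-1/(2d)}2^{-l_\sigma}\le CA\bar Bd|\tau|.$$
The component of $h$ in $V$ contributes at most $\sqrt{\dim V}$ to $EU_\tau$. Hence $EU_\tau\le CA\sqrt{d|\tau|}$.

*All types.* Since $U_\tau$ is a 1-Lipschitz function of $\xi$, Gaussian concentration gives $E\exp\{(U_\tau-EU_\tau)_+^2/4\}\le2$. By (10), the variable
$$Z=\sup_\tau\big\{(U_\tau-EU_\tau)_+^2/4-3d|\tau|\big\}$$
satisfies $Ee^Z\le1$, so $EZ\le0$. For $f$ of type $\tau$,
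$$3\sqrt{\pi/2}\,\bar B\langle\xi,h\rangle-s|h|_X^2\le\frac{4\bar B^2U_\tau^2}s+4\bar B^2U_\tau\sqrt{d|\tau|}\le\frac{\bar B^2}s\big(5U_\tau^2+d|\tau|\big).$$
Also $U_\tau^2\le2(EU_\tau)^2+24d|\tau|+8Z$. Choosing a type with $|\tau|\le6\Psi(w)$ bounds the supremum in (9) by $40\bar B^2Z/s$, which proves (9). ∎

**Remark.** Grouping nearby units goes back to Makovoz [14]. Two features here avoid superfluous logarithms. The balanced cuts keep a factor $\sqrt{\log k}$ out of (7), and each unit is located only to the precision that its own weight requires.

## 3. A Risk Bound with Constant One

Call the penalty *subadditive* if for all $m,m'$ there is an $m''$ such that

$$(1-t)\mathcal F_m+t\mathcal F_{m'}\subset\mathcal F_{m''}\quad(0\le t\le1),\qquad\mathrm{pen}(m'')\le\mathrm{pen}(m)+\mathrm{pen}(m').\tag{11}$$

For convex combinations of $m$ terms, this holds with $m''=m+m'$ whenever $\mathrm{pen}(m)/m$ is nonincreasing. Given fits $\hat f_m\in\mathcal F_m$, put $a_m^2=n^{-1}E[S(\hat f_m)-\inf_{\mathcal C}S]$, and define $R_n$ as in (2).

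**Theorem 1.** Let the penalty be $\rho$-admissible.

(a) Suppose that it is subadditive and that $\rho\le\sqrt2-1$. Then the penalized least squares estimator satisfies

$$EL(\hat f)\le\frac1nE\big[S(\hat f)+\mathrm{pen}(\hat m)\big].\tag{12}$$

Consequently (1) holds with $C_0=1$. Moreover, with $\hat f_m$ the least squares fits,
$$E\|\hat f-f^*\|^2\le\|f_{\mathcal C}-f^*\|^2+R_n.$$

(b) For arbitrary models and arbitrary fits $\hat f_m$, such as greedy fits, let $\hat m$ minimize $S(\hat f_m)+\mathrm{pen}(m)$. Then $\hat f=\hat f_{\hat m}$ satisfies
$$E\|\hat f-f^*\|^2\le\|f_{\mathcal C}-f^*\|^2+(1+\rho^2)R_n.$$

**Proof.** Compute $(\hat m',\hat f')$ by the same rule from an independent sample. Put
$$P=E\,\mathrm{pen}(\hat m),\qquad H=E|\hat f-\hat f'|_X^2,\qquad f_t=(1-t)\hat f+t\hat f'.$$
Since $S$ is bounded, $P$ is finite. Suppose $\Delta$ is a number with

$$E[S(\hat f)-S(f_t)]\le\Delta\qquad(0<t<1).\tag{13}$$

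We have
$$S(f_t)=(1-t)S(\hat f)+tS(\hat f')-t(1-t)|\hat f-\hat f'|_X^2,$$
and independence gives $ES(\hat f')=nEL(\hat f)$. Thus (13) says that
$$(1-t)H\le\mathrm{opt}(\hat f)+\Delta/t.$$
Applying (5) conditionally on the second sample, with $f_0=\hat f'$, gives
$$\mathrm{opt}(\hat f)\le sH+\frac{\rho^2P}{4s}.$$
For $u>0$ take $t=1/(2+u)$ and $s=u/(4+2u)$. Eliminating $H$ leaves

$$\mathrm{opt}(\hat f)\le u\Delta+\rho^2(1+1/u)P.\tag{14}$$

In case (a), $f_t$ competes in the minimization with penalty at most $\mathrm{pen}(\hat m)+\mathrm{pen}(\hat m')$. Hence $S(\hat f)-S(f_t)\le\mathrm{pen}(\hat m')$, and (13) holds with $\Delta=P$. Taking $u=\rho$ in (14) gives $\mathrm{opt}(\hat f)\le\rho(2+\rho)P\le P$, which is (12).

Bounding the minimized criterion by its value at a fixed $f\in\mathcal F_m$ gives (1). Bounding it by its value at $\hat f_m$, and using $E\inf_{\mathcal C}S\le nL(f_{\mathcal C})$, gives the other conclusion.

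In case (b), $f_t\in\mathcal C$, so (13) holds with $\Delta=E[S(\hat f)-\inf_{\mathcal C}S]$. Taking $u=\rho^2$ in (14) gives
$$nEL(\hat f)=E\inf_{\mathcal C}S+\Delta+\mathrm{opt}(\hat f)\le nL(f_{\mathcal C})+(1+\rho^2)(\Delta+P).$$
The choice of $\hat m$ ensures that $\Delta+P\le nR_n$. ∎

**Remark.** If the criterion in (a) is minimized only to within $\varepsilon$, the same proof with $\Delta=P+\varepsilon$ adds at most $2\varepsilon/n$ to the bounds. Attainment of the minimum is therefore immaterial.

**Remark.** Take $N=100n$ in Lemma 1. The penalty $12\bar B^2\Lambda_m$ then meets the condition on $\rho$ in (a), and $\bar B^2\Lambda_m$ gives a constant below $3.05$ in (b). Relative to [4], constant one thus costs a larger multiplier and covers on a longer sample.

Some assumption like (11) is also needed. Take the single model $\{-1,1\}$, let $\mathcal C$ be the constants in $[-1,1]$, and let $Y$ be a fair sign. The excess risk over $\mathcal C$ is $1$. For a constant penalty, $R_n=1-2E|\bar Y|+O(1/n)$, which falls short of $1$ by order $n^{-1/2}$.

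## 4. Application to Neural Nets

The step units on $\mathbb R^d$ are the functions $\phi(x)=1_{\{a\cdot x>b\}}$, with no restriction on $a$ or $b$. In (8), $\mathcal C$ may be the class of nets with $\sum|\lambda_j|\le c=B$. It may also be the class of all functions bounded by $B$, in which case the weights need no prior bound.

**Theorem 2.** Let $\Phi$ be the step units on $\mathbb R^d$, and let $K$ exceed a suitable absolute constant. Let $\hat f$ minimize
$$S(f)+K\bar B^2d\,\Psi(w)$$
over all $w$ and all $f\in\mathcal F_w$. Then (4) holds for all $n$ and $d$ and every distribution with $|Y|\le B_0$. The same is true for any $\Phi$ of dimension $d$ with constant $A$, provided $K\ge CA^2$.

**Proof.** Convex combinations of members of $\mathcal F_w$ and $\mathcal F_{w'}$ lie in the model of the concatenated vector $(w,w')$. Using the larger of the two minimizers in (3) shows that $\Psi((w,w'))\le\Psi(w)+\Psi(w')$. So (11) holds, and Lemma 3 and Theorem 1(a) prove the general statement.

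It remains to check that step units have dimension $d$ with $A=14$. This is a form of Haussler's packing bound [6], and we derive it to make the constant visible. By [7], a class of VC dimension $v$ has a prediction rule with the following property: for every target in the class and every input distribution, the error probability after $\ell$ independent examples is at most $2v/(\ell+1)$. Here $v=d+1$.

Let $0<\delta\le1$, and consider $M$ half-spaces whose pairwise disagreement probabilities exceed $\delta$. Take $\ell=\lfloor8(d+1)/\delta\rfloor$. By Markov's inequality and averaging, there is a sample of inputs from which at least half of them are predicted with error at most $\delta/2$. These half-spaces label the sample in distinct ways.

Half-spaces produce at most $2\sum_{i\le d}\binom{\ell-1}i\le2(e\ell/d)^d$ labelings, so $M\le(64e/\delta)^d$. With $\sqrt\delta=14k^{-1/(2d)}$, a maximal such family is a cover with at most $k$ members. If this radius exceeds one, a single ball suffices. ∎

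**Remark.** Suppose $\kappa c\ge1$, and put $m_*=(\kappa c)^{2d/(2d+1)}$. Three consequences allow a comparison with earlier bounds.

*The usual penalties.* Taking $k=1$ in (3) gives
$$\Psi(w)\le1+\kappa\sum_jw_j\qquad\text{and}\qquad\Psi(w)\le1+m\log(1+\kappa\max_jw_j).$$
Thus (4) contains both an $l_1$ bound with coefficient of order $\sqrt{d/n}$ and the $md\log n$ bound.

*Bounded width.* If $w$ has $m$ entries with sum at most $c$, then concavity and the choice $k=m$ give

$$\Psi(w)\le m+m\log\big(1+(m_*/m)^{1+1/(2d)}\big).\tag{15}$$

For equal weights $c/m$ and $m\le m_*$,

$$\tfrac12m\log(em_*/m)\le\Psi(w)\le2m\log(em_*/m).\tag{16}$$

The upper bound follows from (15). For the lower bound, it suffices to consider $k\le m\log(em_*/m)\le m_*$, and then every logarithm in (3) is at least $\log(1+m_*/m)$.

The right side of (15), multiplied by $K\bar B^2d$, is an admissible and subadditive penalty for selecting the width alone, as in [4]. Theorem 1 applies to it. For greedy fits with $a_m^2\le4c^2/m$, part (b) with $m=\lceil\kappa c\rceil$ gives excess risk $O(c\bar B\sqrt{d/n})$, with no logarithm.

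*Weights in an $l_q$ ball, $0<q\le1$.* Suppose $\sum w_j^q\le c^q$, and put $k_q=(\kappa c)^{2dq/(2d+q)}$. The inequality $\log(1+x)\le x^q/q$ gives $\Psi(w)\le(1+1/q)k_q$. The vector with $\lfloor k_q\rfloor$ entries equal to $ck_q^{-1/q}$ has $\Psi(w)\ge\lfloor k_q\rfloor\log2$. For fixed $c$, $\bar B$ and $q$, the largest penalty term in (4) over this ball therefore has order

$$(d/n)^{1-dq/(2d+q)}.\tag{17}$$

At $q=1$ this recovers the exponent $(d+1)/(2d+1)$ for the convex hull, which in fixed dimension follows from the work cited in section 1.

## 5. A Matching Lower Bound

Take $B=B_0=1$, so that $\kappa=\frac14\sqrt{n/d}$, and let $\mathcal C$ contain all nets with $\sum|\lambda_j|\le1$. Define
$$\mathcal R_n(w)=\inf_{\tilde f}\sup E\|\tilde f-f^*\|^2.$$
The infimum is over all estimators, and the supremum is over distributions with $|Y|\le1$ and $f^*\in\mathcal F_w$. Let $\Psi_p$ denote (3) with $k^{-1/(2p)}$ in place of $k^{-1/(2d)}$, so that $\Psi_d=\Psi$.

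**Theorem 3.** Suppose $1/\kappa\le\sum_jw_j\le1$.

(a) For step units on $\mathbb R^d$ and every integer $2\le p\le d$, we have $\mathcal R_n(w)\ge c_p\,d\,\Psi_p(w)/n$, where $c_p>0$ depends only on $p$. In particular, for $d\ge2$,
$$c_d\frac{d\,\Psi(w)}n\le\mathcal R_n(w)\le C\frac{d\,\Psi(w)}n.$$

(b) For each $d\ge1$ there is a class $\Phi$, bounded by one and of dimension $d$ with constant $1$, for which these two inequalities hold with absolute constants.

The proof hides each unit among a list of alternatives whose length depends on its weight. Say that a distribution $\nu$ has *atoms of order $p$ with constant $M\ge1$* if, for each $0<\delta\le1$, there is a random pair $(\psi,u)$ in $\mathcal L_2(\nu)$ such that

$$|\psi|\le1,\quad\|\psi\|^2\le M\delta,\quad\|u\|^2\le M,\quad E\langle\psi,u\rangle\ge\frac{\sqrt\delta}M,\quad E\langle v,u\rangle^2\le M\delta^p\|v\|^2\ \text{ for all }v.\tag{18}$$

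We call $\psi$ the atom. The function $u$ serves only to detect it.

**Lemma 4.** Let $\nu$ have atoms of integer order $p\ge1$ with constant $M$. Let $X=(a,Z)$, with $a$ uniform on $\{1,\ldots,G\}$ and $Z\sim\nu$ independent of $a$. Let $y_1,\ldots,y_J\ge1$, and suppose that the numbers
$$b_j=\sqrt{Gp/n}\,J^{1/(2p)}y_j$$
sum to at most one. Consider responses $Y=\pm1$ with regression functions
$$f(a,z)=\sum_{j=1}^J\alpha_j\epsilon_{aj}\psi_{aj}(z),$$
where $0\le\alpha_j\le b_j$, the $\epsilon_{aj}$ are signs and the $\psi_{aj}$ are atoms. The minimax risk over these functions is at least
$$c(M)\frac{Gp}n\sum_j\log(1+y_j),$$
where $c(M)>0$ depends only on $M$.

**Proof.** Let $q_0\ge2$, to be chosen in terms of $M$, and put $\eta=1/(4q_0^2)$. Set
$$q_j=\lceil q_0y_j\rceil^p,\qquad\delta_j=(Jq_j)^{-1/p},\qquad\beta_j^2=\frac{\eta G\log(2q_j)}n,\qquad\alpha_j=\frac{\beta_j}{\sqrt{\delta_j}}.$$
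Since $\log(2q_j)\le p\lceil q_0y_j\rceil$, we have $\alpha_j\le b_j$. Write $Q=\sum_j\beta_j^2$.

*The lists.* Draw independent pairs $(\psi_j^i,u_j^i)$ at scale $\delta_j$, for $j\le J$ and $i\le q_j$, and reveal them to the estimator. Let $\Sigma=\sum_{j,i}u_j^i\otimes u_j^i$. By (18), for every listed $u$,
$$E\langle\Sigma u,u\rangle\le M^2+M^2\sum_jq_j\delta_j^p=2M^2.$$
Let $\Pi$ be the spectral projection of $\Sigma$ on $[0,H]$, where $H=8M^5$. Then $E\|u-\Pi u\|^2\le2M^2/H$. Consequently

$$E\langle\psi_j^i,\Pi u_j^i\rangle\ge\frac{\sqrt{\delta_j}}{2M},\qquad\Big\|\sum_{j,i}\theta_{ji}\Pi u_j^i\Big\|^2\le H\sum_{j,i}\theta_{ji}^2\quad\text{for all }\theta.\tag{19}$$

*The prior.* For each $(a,j)$ draw an independent label $(\epsilon_{aj},I_{aj})$, uniform on $\{\pm1\}\times\{1,\ldots,q_j\}$. Define
$$f(a,\cdot)=\sum_j\alpha_j\epsilon_{aj}\psi_j^{I_{aj}},\qquad U(a,\cdot)=\sum_j\beta_j\epsilon_{aj}\Pi u_j^{I_{aj}}.$$
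The signs remove the cross terms, so
$$E\|f\|^2\le MQ,\qquad E\|U\|^2\le MQ,\qquad E\langle f,U\rangle\ge\frac Q{2M}.$$

*The information.* The Kullback divergence of one observation from the law with zero regression function is at most the chi-square divergence, which is $\|f\|^2$. Given the lists, the mutual information between the labels and the data is therefore at most $nMQ$. Since the labels are independent, their individual informations satisfy $\sum_{a,j}\mathcal I_{aj}\le nMQ$.

By Fano's inequality, the largest posterior probability of label $(a,j)$ has expectation at most $(\mathcal I_{aj}+\log2)/\log(2q_j)$. This largest probability bounds the squared length of the posterior mean of the signed coordinate vector $\epsilon_{aj}e_{I_{aj}}$.

Let bars denote posterior means. By (19) and the bound $Q\ge\eta GJ\log(2q_0)/n$,
$$E\|\bar U\|^2\le\frac HG\sum_{a,j}\beta_j^2\,\frac{\mathcal I_{aj}+\log2}{\log(2q_j)}\le HQ\Big(\eta M+\frac{\log2}{\log(2q_0)}\Big).$$
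Choose $q_0$ so that this is at most $Q/(16M^3)$. Then
$$E\langle\bar f,U\rangle=E\langle f,\bar U\rangle\le\frac Q{4M},$$
and hence $E\langle f-\bar f,U\rangle\ge Q/(4M)$. By Cauchy–Schwarz, the Bayes risk $E\|f-\bar f\|^2$ is at least $Q/(16M^3)$. Finally, $\log(2q_j)\ge p\log(1+y_j)$. ∎

**Lemma 5.** Some distribution on $\mathbb R^p$ has atoms of order $p$, with constant depending only on $p$, each of which is a difference of two step units.

**Proof.** Take a real Schwartz function $\chi$ with $\int\chi^2=1$ and $\chi(0)\ne0$, whose Fourier transform is supported in the unit ball. Let $\nu$ have density $\chi^2$. Its one-dimensional marginals have densities bounded by a common constant $M_0$. It suffices to treat $\delta\le\delta_0(p)$, since the pair at $\delta_0$ serves for larger $\delta$ after enlarging $M$.

Let
$$\psi(z)=1_{\{b<\theta\cdot z\le b+\delta\}},$$
with $\theta$ uniform on the sphere and $b$ independently uniform on $[-1,1]$. Then $\|\psi\|^2\le M_0\delta$. Also $E\|\psi\|^2\ge2\gamma\delta$, where $\gamma=\nu\{|z|\le1/2\}/4>0$.

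Put $R=\gamma/(M_0\delta)$, which is at least $2$ for small $\delta$. Let $Tv$ be the part of $\chi v$ with frequencies of modulus greater than $R$. Then $T$ is a contraction from $\mathcal L_2(\nu)$ to $\mathcal L_2(dz)$. Set $u=T^*T\psi/\sqrt\delta$, so that $\|u\|^2\le M_0$.

Split $1_{(b,b+\delta]}=\zeta_0+\zeta_1$ into its frequencies of modulus below and above $R+1$. Plancherel's identity gives $\int\zeta_0^2\le(R+1)\delta^2/\pi\le R\delta^2$. The function $\chi(z)\zeta_1(\theta\cdot z)$ has no frequencies of modulus below $R$. Hence
$$\|\psi\|^2-\|T\psi\|_2^2\le\int\chi(z)^2\zeta_0(\theta\cdot z)^2dz\le M_0R\delta^2=\gamma\delta.$$
It follows that $E\langle\psi,u\rangle=E\|T\psi\|_2^2/\sqrt\delta\ge\gamma\sqrt\delta$.

For the last condition in (18), write $\sqrt\delta\,\langle v,u\rangle=\int F\psi\,dz$ with $F=\chi\,Tv$. The function $F$ is integrable, $\|F\|_2\le\|\chi\|_\infty\|v\|$, and $\hat F(\omega)=0$ for $|\omega|<R-1$. For fixed $\theta$, the Fourier transform of $b\mapsto\int F\psi\,dz$ has modulus at most $\delta|\hat F(t\theta)|$ at frequency $t$. Plancherel's identity in $b$ and polar coordinates give
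$$E\langle v,u\rangle^2\le C_p\,\delta\int|\hat F(\omega)|^2|\omega|^{1-p}d\omega\le C_p'\,\delta^p\|v\|^2.\qquad∎$$

**Proof of Theorem 3.** The upper bounds follow from Theorem 2.

*Grouping the weights.* Since $\kappa\sum_jw_j\ge1$, continuity gives a real $k\ge1$ such that
$$\sum_j\min(1,x_j)=k,\qquad x_j=\kappa w_jk^{-1/(2p)}.$$
Make each index with $x_j\ge1$ a group by itself. Merge the other indices into groups whose $x$-sums lie in $[1,2)$, leaving a remainder with sum less than one. Let $y_1\ge\cdots\ge y_r\ge1$ be the group sums. Then $r\le k<2r+1$, so $r\ge1$ and

$$\Psi_p(w)\le2k+\sum_{i\le r}\log(1+y_i)\le10\sum_{i\le r}\log(1+y_i).\tag{20}$$

By using the same unit throughout a group, we can make group $i$ act as a single unit with any weight of modulus at most

$$y_ik^{1/(2p)}/\kappa\ \ge\ \sqrt{d/n}\,r^{1/(2p)}y_i.\tag{21}$$

*Part (a).* Let $G=\max(1,\lfloor d/(p+1)\rfloor)$, so that $d/4\le Gp\le d$. If $G=1$, embed $\mathbb R^p$ in $\mathbb R^d$. Otherwise map $(a,z)$ to the vector with $(z,1)$ in its $a$-th block of $p+1$ coordinates and zeros elsewhere. One step unit on $\mathbb R^d$ can then agree with a separately prescribed step unit on each block. For the atoms of Lemma 5, each function $(a,z)\mapsto\epsilon_{aj}\psi_{aj}(z)$ is therefore a difference of two step units.

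If $r\ge2$, apply Lemma 4 with $J=\lfloor r/2\rfloor$ and the numbers $y_2,y_4,\ldots,y_{2J}$. Groups $2j-1$ and $2j$ supply the two units of term $j$. By (21), the $b_j$ sum to at most one and all the regression functions lie in $\mathcal F_w$. Thus
$$\mathcal R_n(w)\ge c_p'\frac dn\sum_{j\le J}\log(1+y_{2j})\ge\frac{c_p'}2\,\frac dn\sum_{i=2}^r\log(1+y_i).$$

For the first group, let $\nu$ be uniform on a circle in $\mathbb R^2$. Let $\psi$ be the indicator of a uniformly placed open arc of measure $\delta$, which is a single step unit, and let $u=\psi/\sqrt\delta$. By Cauchy–Schwarz, (18) holds with order $1$ and $M=1$. Use the same embedding with $G=\max(1,\lfloor d/3\rfloor)$. Lemma 4 with $J=1$ gives
$$\mathcal R_n(w)\ge c'\frac dn\log(1+y_1).$$
Averaging the two lower bounds and using (20) proves (a).

*Part (b).* Let $\nu$ be the law of independent fair signs $z_1,z_2,\ldots$, and let $\Phi=\{i^{-1/(2d)}z_i:i\ge1\}$. For each integer $\ell\ge1$, the first $\ell-1$ members together with zero give a cover of radius $\ell^{-1/(2d)}$. So $\Phi$ has dimension $d$ with constant $1$.

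With $I$ uniform on $\{1,\ldots,\lfloor\delta^{-d}\rfloor\}$, the pair $\psi=\sqrt\delta\,z_I$, $u=z_I$ satisfies (18) with $p=d$ and $M=2$. Each such $\psi$ is a member of $\Phi$ multiplied by a number in $[0,1]$. Lemma 4 with $G=1$ and $J=r$, together with (20) and (21), completes the proof. ∎

**Remark.** The estimator of Theorem 2 does not depend on $w$. The minimax risk over any union of the classes in Theorem 3 therefore has order $\sup_w d\,\Psi(w)/n$. In particular, for $c=1$ and fixed $d\ge2$, both $md\log(em_*/m)/n$ from (16) and the rates (17) are exact minimax rates.

For step units, we have not shown that $c_d$ stays bounded away from zero as $d$ grows. The choice $p=2$ does give the order $md\log(n/d)/n$ with absolute constants for $m\le\sqrt\kappa$ equal weights $1/m$. As in [4], no claim is made about the cost of minimizing the criterion.
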